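# Resolving Envy under a Budget: A Signed-Graph Dichotomy for Individual Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cheapest way to make a fixed allocation envy-free when every agent receives one intervention from her own menu, such as added goods, removed goods or a payment, and all interventions are charged to one budget. A *scheme* specifies the admissible menus and how finitely many classes of observers evaluate them. It also admits agents whose bundles cannot be changed. We classify every scheme with finite, explicitly listed menus. If a certain signed graph on the observer classes is balanced, a cheapest repair can be found in polynomial time. Otherwise the problem is strongly NP-complete and has no polynomial-time approximation scheme unless P = NP.

The same criterion classifies budgeted envy elimination by adding goods for every fixed pool with additive values, positive prices and unlimited supply: the problem is either pseudo-polynomial or strongly NP-complete. For binary values, we solve the tractable side in polynomial time even when the pool is part of the input. The boundary is not a type count. One pool with two types is hard and becomes easy when two further types are added.

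## 1 Introduction

An allocation is envy-free when every agent likes her own bundle at least as much as anyone else's. When an allocation of indivisible goods is already in place and causes envy, it may be too late to start again. A planner can then pay subsidies [Halpern and Shah, 2019], take goods away [Boehmer et al., 2024], or hand out further goods [Bentert et al., 2025]. Each intervention has a cost, and the planner wants the cheapest combination that removes all envy.

Bentert et al. [2025] showed that *Envy Elimination by Adding Goods* (EEAG) is polynomial-time solvable when neither supply nor budget is bounded, and hard when either is. Lin et al. [2026] proved that, with bounded supply, one additional item type is easy and two are hard. Their algorithm, like the one for subsidies, uses the fact that the envy inequalities are difference constraints with a least solution. They conclude by asking which broader valuation or intervention structures keep such a tractable formulation.

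We determine the tractable structures when interventions act on individual agents and share one budget. They go well beyond difference constraints. Observers who evaluate interventions alike are said to have the same *taste*. For some tastes it is safe to make all gains as large as possible, and for others as small as possible. The remaining tastes face a trade-off. Two of them may interact as complements or as substitutes, which defines a graph with positive and negative edges. Hardness arises precisely from cycles with an odd number of negative edges.

**Our contributions.**

- We prove a dichotomy for all schemes with finitely many tastes, finite listed menus, and idle agents, whose bundles cannot be changed (Corollary 5). Balanced schemes are polynomial-time solvable. All others are strongly NP-complete and NP-hard to approximate within some constant factor. Given finitely many menus, the criterion can be tested in polynomial time.

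- We classify budgeted EEAG for every fixed pool with nonnegative additive values, positive prices and unlimited supply (Theorem 6). Balanced pools are solvable in time polynomial in the input length and the numerical value of the budget. All others are strongly NP-complete. Idle agents are not needed here.

- For such pools with binary values, we state the criterion in terms of approval sets and prices (Theorem 7). One polynomial-time algorithm recognizes and solves the tractable side, for any number of types. For example, laminar approval sets are tractable under all positive prices.

### 1.1 Related Work

**Repairing an allocation.** Halpern and Shah [2019] compute minimum subsidies for a given allocation by longest paths. Boehmer et al. [2024] study the parameterized complexity of donating goods. Other recent models complete a partial allocation [Deligkas et al., 2025] or move goods between agents [Bredereck et al., 2026]. Those two models couple the agents through the goods themselves and lie outside our classification.

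**Envy elimination by adding goods.** The closest works are Bentert et al. [2025] and Lin et al. [2026]. Their hardness results for three and two types use a separate supply bound for each type. The budget hardness of Bentert et al. (their Theorem 7) uses a growing number of types. Neither paper classifies pools under a budget. We use the least-solution argument of Lin et al. as one step of Theorem 7.

**Valued constraints and switching.** Valued constraint satisfaction over a fixed finite domain has an algebraic dichotomy [Kolmogorov et al., 2017; Bulatov, 2017; Zhuk, 2020]. Our menus have unbounded size, and we obtain an explicit criterion and a uniform algorithm. We borrow several ideas from that area and from lattice optimization:

- expressing cost functions by gadgets [Cohen et al., 2006; Kolmogorov and Živný, 2013];
- propagation for max-closed constraints [Jeavons and Cooper, 1995];
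- switching variables along a balanced signed graph [Harary, 1953; Hansen and Simeone, 1986];
- testing submodularity on pairs of coordinates [Topkis, 1978];
- uncrossing and threshold rounding [Lovász, 1983; Bertsimas et al., 1999].

Our contribution is to identify the tastes that must be eliminated before switching, and to show that every remaining obstruction to switching makes envy repair hard.

**Organization.** Sect. 2 defines schemes and their signed graphs. Sect. 3 proves hardness, and Sect. 4 gives the algorithm and the dichotomy. Sect. 5 treats adding and donating goods. Sect. 6 lists open problems.

## 2 Preliminaries

### 2.1 Schemes, Repairs, and Budget

**Definition 1 (Scheme).** A *scheme* $\mathcal S$ consists of a finite set $T$ of *tastes* and a possibly infinite set of *roles*. A role $\rho$ has a taste $\tau(\rho)\in T$ and a nonempty *menu* of *options*. An option $m$ has

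- a *gain* $g(m)\in\mathbb Z$, the change in the recipient's value for her own bundle;
- for each $w\in T$, an *effect* $e_w(m)\in\mathbb Z$, the change in the value of that bundle to observers of taste $w$; and
- a *price* $c(m)\in\mathbb Z_{\ge0}$.

For every taste there is an *idle* role, whose only option has zero gain, effects and price.

No additivity or monotonicity is assumed. An option may add a bundle, remove one, make a payment, or combine these.

**Definition 2 (Repair($\mathcal S$)).** An instance has agents $1,\dots,n$, each with a role, integer *gaps* $\Delta_{ij}$ for $i\ne j$, and a budget $L$. Write $\tau_i$ for the taste of agent $i$. A *repair* chooses an option $m_i$ from each agent's menu so that
$$g(m_i)-e_{\tau_i}(m_j)\ \ge\ \Delta_{ij}\qquad\text{for all } i\neq j.$$
The question is whether some repair has total price at most $L$.

Finite menus are listed in the input, and numbers are encoded in binary. The gap $\Delta_{ij}$ is agent $i$'s initial value for $j$'s bundle minus her value for her own.

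Every integer matrix of gaps arises from an initial allocation with binary additive values. Let $B=\max|\Delta_{ij}|$. For each $i$, place $B$ goods approved only by $i$ in her own bundle, and $B+\Delta_{ij}$ such goods in the bundle of each $j\ne i$.

### 2.2 The Signed Graph of a Scheme

A *point* is a vector $p=(t,b)\in\mathbb Z\times\mathbb Z^T$. Its first coordinate is named $*$, and the others are named by tastes. An option $m$ *fits* $p$ if $g(m)\ge t$ and $e_w(m)\le b_w$ for all $w$. The *price function* of a role is
$$F_\rho(p)=\min\{c(m): m\text{ is in the menu of }\rho\text{ and fits }p\},$$
with $\min\emptyset=\infty$. To *tighten* a point is to raise $t$ or lower entries of $b$. Tightening never decreases $F_\rho$. We say that coordinate $*$ of $F_\rho$ has taste $\tau(\rho)$ and that coordinate $w$ has taste $w$.

Let $\mathbf 1_k$ be the unit vector of coordinate $k$. A *square* of $F_\rho$ in distinct coordinates $(k,l)$ is a function
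$$q(\alpha,\beta)=F_\rho(p+\alpha\mathbf 1_k+\beta\mathbf 1_l),\qquad \alpha,\beta\in\{0,1\}.$$
It is *positive* if $q(0,0)+q(1,1)<q(0,1)+q(1,0)$, and *negative* if the reverse strict inequality holds. In either case it is *signed*. Two infinite sums count as equal.

In a signed square, the two corners on the smaller side of the inequality are finite. By monotonicity, only the tightest corner can then be infinite. A square with exactly one infinite corner is *hard*. A hard square in $(*,w)$ is positive and forbids $(1,0)$. A hard square in $(w,w')$ is negative and forbids $(0,0)$.

**Definition 3 (Active tastes).** The sets of *costly* and of *profitable* tastes are the smallest sets that satisfy the following rules for every role $\rho$, where $v=\tau(\rho)$.

- **(R1)** If $F_\rho(p)<F_\rho(p+\mathbf 1_*)<\infty$ for some $p$, then $v$ is costly.
- **(R2)** If $F_\rho(p+\mathbf 1_w)<F_\rho(p)<\infty$ for some $p$, then $w$ is profitable.
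- **(R3)** Suppose $F_\rho$ has a hard square in $(*,w)$. If $w$ is costly, so is $v$. If $v$ is profitable, so is $w$.
- **(R4)** If $F_\rho$ has a hard square in $(w,w')$ and $w'$ is costly, then $w$ is profitable.

A taste is *high* if it is not costly, *low* if it is costly but not profitable, and *active* if it is both costly and profitable.

Informally, raising the gains of agents with a costly taste can cost money. Raising the gains of agents with a profitable taste can save money, because they then tolerate more in other bundles.

**Definition 4 (Balance).** The signed multigraph $G(\mathcal S)$ has the active tastes as vertices. Each signed square whose two coordinates have active tastes gives an edge of the same sign between those tastes, possibly a loop. The scheme is *balanced* if there are signs $\varepsilon_w\in\{+1,-1\}$ such that positive edges join equal signs and negative edges join opposite signs.

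A signed graph is unbalanced exactly when some cycle has an odd number of negative edges [Harary, 1953]. Loops and pairs of parallel edges count as cycles.

**Lemma 1.** *Given finitely many roles with finite menus, the costly tastes, the profitable tastes and $G(\mathcal S)$ can be computed in polynomial time.*

*Proof.* Consider a signed square, and take cheapest options $m,m'$ at the two corners on its smaller side. Tighten all coordinates outside the square as far as $m$ and $m'$ both allow. The smaller side is unchanged and no corner decreases. So the square keeps its sign, and stays hard if it was hard. Its outside coordinates are now determined by $m$ and $m'$.

In each of the square's own coordinates, the looser of the two values is the corresponding gain or effect of some option. Otherwise the square would not depend on that coordinate and would not be signed. Thus, for a menu of size $M$, it suffices to inspect $M^4$ squares per pair of coordinates. The same argument applies to the steps in (R1) and (R2). We then apply (R3) and (R4) until nothing changes. ∎

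### 2.3 Two Known Results

Write $\wedge$ and $\vee$ for the componentwise minimum and maximum. A function $F$ is *submodular* if $F(p\wedge p')+F(p\vee p')\le F(p)+F(p')$ for all $p,p'$. Sets are identified with their incidence vectors.

**Theorem 1 [Schrijver, 2000].** *Let $\mathcal L$ be a nonempty family of subsets of a finite set, closed under union and intersection. Suppose we are given its smallest member and, for each element, the smallest member containing that element, if there is one. Then an integer-valued submodular function on $\mathcal L$, given by an oracle, can be minimized in polynomial time.*

**Theorem 2 [Alimonti and Kann, 2000].** *Vertex Cover is NP-hard on cubic graphs. For some $\delta>0$, it is NP-hard to approximate the vertex cover number of a cubic graph within $1+\delta$.*

## 3 Hardness for Unbalanced Schemes

**Theorem 3.** *Let $\mathcal S$ be an unbalanced scheme, with finite or infinite menus. Then Repair($\mathcal S$) is NP-hard, and for some $\gamma>0$ it is NP-hard to approximate the minimum price within $1+\gamma$. Both statements hold on instances with a fixed finite set of roles, gaps bounded by a constant, and minimum price $O(n)$.*

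The proof uses agents to simulate Boolean variables. A *network* consists of Boolean variables, each with a taste, and a list of *terms*
$$F_\rho(p+\alpha\mathbf 1_k)\qquad\text{or}\qquad F_\rho(p+\alpha\mathbf 1_k+\beta\mathbf 1_l).$$
Here $k\neq l$, the variables $\alpha,\beta$ are distinct, and each variable has the taste of the coordinate it controls. The value of an assignment is the sum of the terms.

**Lemma 2.** *For every network there is an instance, with one agent per term and one idle agent per taste, whose minimum price equals the minimum value of the network. Its gaps are bounded in terms of the base points $p$ of the terms.*

*Proof.* The agent $j$ of a term has the role and base point $(t^j,b^j)$ of that term. Idle agents have base point zero and no variables. Put $\hat b^j_w=b^j_w+1$ if a variable controls coordinate $w$ of $j$, and $\hat b^j_w=b^j_w$ otherwise. For $i\ne j$, define
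$$\Delta_{ij}=\begin{cases}t^i-b^j_{\tau_i}&\text{if one variable controls both coordinate $*$ of $i$ and coordinate $\tau_i$ of $j$},\\ t^i-\hat b^j_{\tau_i}&\text{otherwise.}\end{cases}$$

Given an assignment of finite value, let each agent take a cheapest option that fits her point. In the first case above, $g(m_i)\ge t^i+\alpha$ and $e_{\tau_i}(m_j)\le b^j_{\tau_i}+\alpha$ for the same $\alpha$. In the second, $g(m_i)\ge t^i$ and $e_{\tau_i}(m_j)\le\hat b^j_{\tau_i}$. We obtain a repair whose price is the value of the assignment.

Conversely, take a repair. The constraints involving idle agents give $g(m_j)\ge t^j$ and $e_w(m_j)\le\hat b^j_w$ for all $j,w$. Set a variable $\alpha$ of taste $w$ to $1$ exactly when it controls coordinate $w$ of some agent $j$ with $e_w(m_j)=b^j_w+1$. In that event, every agent $i$ whose coordinate $*$ is controlled by $\alpha$ differs from $j$, and the constraint for $(i,j)$ gives $g(m_i)\ge t^i+1$. Hence every chosen option fits its agent's point under this assignment. The value of the assignment is therefore at most the price of the repair. ∎

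Call a function $h$ of some variables *expressible* if minimizing some network over its other variables gives $\lambda h+\kappa$, for rationals $\lambda>0$ and $\kappa$. Expressible functions are closed under minimizing over a variable. They are also closed under positive rational combinations, since networks can be replicated with fresh auxiliary variables.

**Lemma 3.** *If the taste of $\alpha$ is costly, then $\alpha$ is expressible. If it is profitable, then $-\alpha$ is expressible.*

*Proof.* We use induction on the derivation by (R1)–(R4). It suffices to express a finite unary function that is strictly increasing or strictly decreasing, respectively. For (R1) and (R2), a single term does so. For the other rules, let $q(\alpha,\beta)$ be the hard square and let $K$ be a large integer.

In (R3), $q(1,0)=\infty$. If $\beta$ is expressible, then so is $\min_\beta(q+K\beta)$. Its values at $\alpha=0,1$ are $q(0,0)$ and $q(1,1)+K$, so it increases. If $-\alpha$ is expressible, then so is $\min_\alpha(q-K\alpha)$. Its values at $\beta=0,1$ are $q(0,0)$ and $q(1,1)-K$, so it decreases.

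In (R4), $q(0,0)=\infty$ and $\beta$ is expressible. The values of $\min_\beta(q+K\beta)$ at $\alpha=0,1$ are $q(0,1)+K$ and $q(1,0)$, so it decreases. ∎

*Proof of Theorem 3.* By Lemma 3, we may add any rational affine function of variables with active tastes to an expressible function.

Let $q$ be the square of a positive edge. Add an affine function that makes $q(0,0)=q(1,1)=0$. The other two values now have a positive sum, and adding a multiple of $\alpha-\beta$ makes both positive. The result is zero when $\alpha=\beta$ and positive otherwise. In the same way, a negative edge yields a function that is zero when $\alpha\ne\beta$ and positive otherwise. Call these functions *links*. At least one positive value of each link is finite.

Take a cycle $w_0,w_1,\dots,w_\ell=w_0$ with an odd number of negative edges. Introduce distinct variables $\alpha_0,\dots,\alpha_\ell$ of these tastes. Sum the links along the cycle and minimize over $\alpha_1,\dots,\alpha_{\ell-1}$. By parity, the resulting function $h(\alpha_0,\alpha_\ell)$ is zero when $\alpha_0\ne\alpha_\ell$ and positive otherwise. Moreover, $h(0,0)$ or $h(1,1)$ is finite: give the first link a finite positive value and extend the assignment so that all other links vanish.

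Assume that $h(1,1)$ is finite. The other case follows by exchanging the names of $0$ and $1$ below. The function
$$h(\alpha,\beta)-h(1,1)\,(\alpha+\beta-1)$$
is positive or infinite at $(0,0)$ and zero elsewhere. Scale it to obtain an expressible function $h'$ with $h'(0,0)\ge1$.

For a cubic graph $(V,E)$, take variables of taste $w_0$ and consider
$$\sum_{u\in V}\alpha_u+\sum_{uu'\in E}h'(\alpha_u,\alpha_{u'}).$$
Its minimum is the vertex cover number $\mathrm{vc}$, because selecting an endpoint of an uncovered edge never increases the sum. Replace the summands by copies of two fixed networks with a common factor $\lambda$. Lemma 2 gives an instance with $\Theta(|V|)$ agents, bounded gaps, and minimum price
$$\mathrm{OPT}=\lambda\,\mathrm{vc}+\kappa_1|V|+\kappa_2|E|,$$
where the constants depend only on $\mathcal S$. This proves NP-hardness.

Since $|V|\le|E|\le3\,\mathrm{vc}$, we have $\mathrm{OPT}\le C\,\mathrm{vc}$ for a constant $C$. Approximating $\mathrm{OPT}$ within $1+\gamma$ thus approximates $\mathrm{vc}$ within $1+\gamma C/\lambda$. Theorem 2 completes the proof. ∎

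## 4 Cheapest Repairs for Balanced Schemes

**Why a least repair need not exist.** Suppose each edge of a bipartite graph is an agent who needs one good. She can receive a good that makes her left endpoint envious or one that makes her right endpoint envious. An endpoint is compensated by one good that nobody else values. With unit prices, cheapest repairs correspond to minimum vertex covers. There is no least solution, but the problem becomes submodular after the order is reversed on one side. Our algorithm performs such a reversal after eliminating the high and low tastes.

**State formulation.** Write $F_j$ for the price function of agent $j$. A *state* $z$ assigns a point $p^j=(t_j,(b_{jw})_{w\in T})$ to each agent. A *grid* lists a finite set of allowed integers for every coordinate of every agent. A state is *feasible* if it lies in the grid, every $F_j(p^j)$ is finite, and
$$t_i-b_{j,\tau_i}\ge\Delta_{ij}\qquad\text{for all }i\ne j.\tag{1}$$
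Both coordinates in (1) have the same taste. Put $\Phi(z)=\sum_jF_j(p^j)$.

Choosing cheapest fitting options turns a feasible state into a repair of price $\Phi(z)$. Conversely, if the gains and effects of a repair lie in the grid, they form a feasible state whose value is at most the repair's price.

**Theorem 4.** *Consider an instance of a balanced scheme. Given the high, low and active tastes, the signs $\varepsilon$, a grid, and oracles for the price functions, one can minimize $\Phi$ over the feasible states, or report that there are none, in polynomial time.*

### 4.1 Two Lemmas on Price Functions

**Lemma 4.** *Let $d,d'$ be tightening vectors with disjoint supports. Suppose no hard square of $F_\rho$ has one coordinate in each support. If $F_\rho(p+d)$ and $F_\rho(p+d')$ are finite, then so is $F_\rho(p+d+d')$.*

*Proof.* Split $d$ and $d'$ into unit steps. Adding their partial sums to $p$ gives a rectangular array of points. Its first row and first column have finite values by monotonicity. Whenever the three looser corners of a cell are finite, so is the fourth, because the cell is not a hard square. Induction fills the array. ∎

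**Lemma 5.** *Let $F$ map a box in $\mathbb Z^d$ to $\mathbb Z\cup\{\infty\}$. Suppose that in each coordinate $F$ is nondecreasing or nonincreasing, and that $F$ has no negative square. Then $F$ is submodular.*

*Proof.* We prove the inequality for $p,p'$ by induction on $\|p-p'\|_1$, and may assume that $F(p)$ and $F(p')$ are finite. Write $p=s+a$ and $p'=s+a'$, where $s=p\wedge p'$. The claim is trivial if $a$ or $a'$ is zero. It is the hypothesis if both are unit vectors. By symmetry, assume $\|a\|_1\ge2$.

For any integer vector $d$ with $0\le d\le a$ and $d\notin\{0,a\}$, induction gives
$$F(s)+F(p'+d)\le F(s+d)+F(p'),$$
$$F(s+d)+F(p\vee p')\le F(p)+F(p'+d).$$
If one of $F(s+d)$ and $F(p'+d)$ is finite, these inequalities show that both are. Adding and cancelling then proves the claim.

To find such a $d$, pick $k$ with $a_k>0$. If $F$ is nonincreasing in $k$, take $d=\mathbf 1_k$, so that $F(p'+d)\le F(p')$. Otherwise take $d=a-\mathbf 1_k$, so that $F(s+d)\le F(p)$. ∎

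### 4.2 Eliminating High and Low Tastes

**Lemma 6.** *For any grid, feasibility can be decided in polynomial time. If a feasible state exists, a componentwise greatest one $z^+$ exists and can be computed in polynomial time.*

*Proof.* Start at the top of the grid. If $F_j(p^j)=\infty$, lower $t_j$ to its next allowed value. If (1) fails, lower $b_{j,\tau_i}$ to its next allowed value. In either case, lowering only other coordinates cannot remove the violation. Hence every feasible state remains below the current one. After polynomially many steps, either some coordinate runs out of values or the current state is feasible. ∎

**Lemma 7.** *Let $z$ be feasible, and obtain $z'$ by replacing its coordinates of high taste with those of $z^+$. Then $z'$ is feasible and $\Phi(z')\le\Phi(z)$.*

*Proof.* Each constraint (1) is inherited from $z$ or from $z^+$. Fix an agent $j$, and let her points in $z,z^+,z'$ be $(t,b),(t^+,b^+),(t',b')$. Since $b'\ge b$, we have $F_j(t,b')\le F_j(t,b)$. This settles the case in which $\tau_j$ is not high, where $t'=t$.

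Suppose $\tau_j$ is high, so $t'=t^+$. Starting from $(t,b^+)$, we can raise $t$ to $t^+$ or lower $b^+$ to $b'$ and keep a finite value. The second move changes only coordinates of costly taste. By (R3), none of them forms a hard square with $*$. Lemma 4 gives $F_j(t^+,b')<\infty$. As $\tau_j$ is not costly, (R1) gives $F_j(t^+,b')=F_j(t,b')\le F_j(t,b)$. ∎

**Lemma 8.** *Let $z$ and $\tilde z$ be feasible states that agree on coordinates of high taste. Let $z'$ equal $z\wedge\tilde z$ on coordinates of low taste and $z$ elsewhere. Then $z'$ is feasible and $\Phi(z')\le\Phi(z)$.*

*Proof.* Componentwise minima preserve difference constraints, so (1) holds. Fix an agent $j$, with points $(t,b),(\tilde t,\tilde b),(t',b')$. Start from $p=(\min\{t,\tilde t\},\,b\vee\tilde b)$ and consider two tightenings.

The first, $d$, lowers coordinate $w$ to $\tilde b_w$ for each low taste $w$ with $\tilde b_w<b_w$. The point $p+d$ is at least as loose as $(\tilde t,\tilde b)$, so its value is finite.

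The second is $d'=(t',b)-p$. Since $t'\le t$, the value at $p+d'$ is finite. The vector $d'$ changes coordinate $w$ only if $b_w<\tilde b_w$, in which case $w$ is costly. It changes $*$ only if $\tau_j$ is active, and hence profitable.

The two supports are disjoint. A hard square between them would make a low taste profitable, by (R4) or (R3). Lemma 4 therefore shows that the value at $p+d+d'=(t',b')$ is finite. Low tastes are not profitable, so (R2) gives $F_j(t',b')=F_j(t',b)\le F_j(t,b)$. ∎

### 4.3 The Algorithm and the Dichotomy

> **Algorithm 1: Cheapest repair for a balanced scheme**
>
> 1. Compute $z^+$, or return No. Fix all coordinates of high taste to their values in $z^+$.
> 2. For each coordinate of low taste, find the least value it takes in a remaining feasible state. Then fix all these coordinates to those values.
> 3. Negate every coordinate whose taste is active and has sign $-1$. Minimize $\Phi$ using Theorem 1.
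> 4. Undo the negation, and give each agent a cheapest option that fits her point.

*Proof of Theorem 4.* Step 1 preserves the optimum by Lemma 7. The values in Step 2 are found by applying Lemma 6 to restricted grids. Applying Lemma 8 once per coordinate turns an optimal state into one that attains all these values. So Step 2 also preserves the optimum.

Now regard each $F_j$ as a function of its active coordinates. By balance, a square in two coordinates of equal sign is not negative, and a square in two coordinates of opposite signs is not positive. Negating one coordinate exchanges positive and negative squares, while negating both preserves the sign. After the negation in Step 3, no negative square remains. By Lemma 5, each $F_j$ is submodular.

Each constraint (1) is still a difference constraint, since its two coordinates have the same taste. The remaining feasible states are therefore closed under $\wedge$ and $\vee$, and $\Phi$ is submodular on them.

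Represent a state $z$ by the set of pairs $(k,a)$, where $k$ is a coordinate and $a\le z_k$ is an allowed value. This turns $\wedge$ and $\vee$ into intersection and union. The smallest members required by Theorem 1 can be found one coordinate at a time, again by applying Lemma 6 to restricted grids. Theorem 1 completes the proof. ∎

**Corollary 5.** *Let $\mathcal S$ be a scheme with finite menus, listed in the input. If $\mathcal S$ is balanced, a cheapest repair can be found, or shown not to exist, in polynomial time. Otherwise Repair($\mathcal S$) is strongly NP-complete, and minimizing the price has no polynomial-time approximation scheme unless P = NP.*

*Proof.* Membership in NP is clear, and hardness is Theorem 3. If $\mathcal S$ is balanced, so is the scheme formed by the idle roles and the roles in the instance, because its graph is a subgraph of $G(\mathcal S)$. Compute that graph by Lemma 1 and its signs by graph search. Then apply Theorem 4 to the grid of all gains and effects that occur in the menus. ∎

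**Scope of the argument.** The running time is also polynomial in the number of tastes, so the scheme need not be fixed in advance. The essential restriction is that agents' choices interact only through envy and one total price. Separate supply bounds on several item types are not covered.

## 5 Adding and Donating Goods

### 5.1 General Pools

A *pool* consists of a finite set $R$ of item types, prices $c_r\in\mathbb Z_{>0}$, and a finite set $T\subset\mathbb Z_{\ge0}^R$ of admissible value vectors. In *budgeted EEAG* for this pool, the initial allocation is arbitrary, each agent values added goods additively by a vector in $T$, and supply is unlimited. The question is whether some envy-resolving extension has price at most $L$. With unit prices, $L$ is the budget of Bentert et al. [2025].

The scheme of a pool has, besides the idle roles, one role for each $v\in T$. Its options are all bundles $x\in\mathbb Z_{\ge0}^R$, with gain $v\cdot x$, effects $w\cdot x$ and price $c\cdot x$. We write $F_v$ for its price function.

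**Theorem 6.** *Fix a pool. If its scheme is balanced, budgeted EEAG is solvable in time polynomial in the input length and the numerical value of $L$. Otherwise it is strongly NP-complete, and its minimum price is NP-hard to approximate within some constant factor, even when the initial goods have binary values. It is decidable which case holds.*

*Proof.* Discard types that nobody values, and let $W$ be the largest entry of a vector in $T$. An extension within budget has at most $L$ goods, so its gains and effects lie in $\{0,\dots,LW\}$. On this grid, $F_v$ can be evaluated by enumerating $(LW+1)^{|R|}$ bundles. Theorem 4 gives the algorithm.

Membership in NP is clear. For hardness, we must remove the idle agents from the instances of Theorem 3. Choose $N=O(n)$ larger than the minimum price. Replace each idle agent by $N$ ordinary agents of the same taste. These clones inherit her gaps and have gap zero to one another.

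Every old repair remains a repair if the clones receive nothing. Conversely, in any repair the clones of one agent have equal gains. If the price is below $N$, this common gain is zero. The clones' goods can then be discarded without creating envy, which gives a repair of the old instance. So the minimum price is unchanged. The gaps are bounded and are realized by binary-valued goods as in Sect. 2.1.

Finally, the relation $F_v(p)\le y$ is definable in Presburger arithmetic. The existence of each kind of step and square in Sect. 2.2 is thus a Presburger sentence, and such sentences are decidable. ∎

### 5.2 Binary Pools

Now let $T\subseteq\{0,1\}^R$. An agent who approves no type receives nothing, and her own constraints can be checked directly. The constraints of others toward her are integer lower bounds on their gains, which every step below preserves. We therefore assume that each taste approves some type.

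Let $A_r\subseteq T$ be the set of tastes approving $r$. For $v\in T$ and $S\subseteq T\setminus\{v\}$, put
$$f_v(S)=\min\{c_r: v\in A_r\subseteq S\cup\{v\}\}.$$
This is the price of giving $v$ one approved good that, among the other tastes, only those in $S$ may value. It equals $F_v(1,b)$, where $b$ is the incidence vector of $S\cup\{v\}$.

For $w\ne v$, say that $w$ *matters* to $v$ if $f_v(S\cup\{w\})<f_v(S)$ for some $S$. Say that $w$ is *forced* for $v$ if it approves every type that $v$ approves. A taste that is forced for $v$ also matters to $v$.

Let $X$ be the smallest set of tastes with the following property: if $w$ matters to $v$, and either $w$ is not forced for $v$ or $v\in X$, then $w\in X$. Define a signed graph $H$ on $X$ with

1. a positive edge $vw$ whenever $v\in X$ and $w$ matters to $v$; and
2. for every $v\in T$ and every signed square of $f_v$ in $(w,w')$, an edge $ww'$ of that sign.

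In the second case both $w$ and $w'$ matter to $v$ and neither is forced, so both lie in $X$.

**Theorem 7.** *Consider a binary pool with positive prices and unlimited supply. If $H$ is unbalanced, budgeted EEAG for that pool is strongly NP-complete. There is one algorithm, polynomial in the binary length of the pool and the instance, that computes $H$ and, if $H$ is balanced, finds a cheapest envy-resolving extension or reports that none exists.*

*Proof.* **Hardness.** We show that $H$ is a subgraph of the scheme's graph, so that Theorem 6 applies. Since $F_v(0,b)=0$ for $b\ge0$ and prices are positive, every taste is costly by (R1).

Suppose $w$ matters to $v$, with witness $S$. Then $F_v$ has a square in $(*,w)$ with
$$q(0,0)=q(0,1)=0,\qquad q(1,0)=f_v(S),\qquad q(1,1)=f_v(S\cup\{w\}).$$
This square is positive. If $f_v(S)$ is finite, then $w$ is profitable by (R2). Otherwise the square is hard, so (R3) makes $w$ profitable whenever $v$ is.

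If $f_v(S)=\infty$ and $w$ is not forced for $v$, then $f_v$ is finite at both $T\setminus\{v,w\}$ and $S\cup\{w\}$, but infinite at their intersection. By Lemma 4, it has a hard square involving $w$, and (R4) makes $w$ profitable.

By induction on the construction of $X$, all its tastes are active. Every edge of $H$ is then an edge of the scheme's graph.

**Computing $H$.** By the tightening argument of Lemma 1, to test whether $w$ matters to $v$ it suffices to try the sets $S=A_r\setminus\{v,w\}$. For squares of $f_v$ in $(w,w')$, it suffices to try the base sets $(A_r\cup A_{r'})\setminus\{v,w,w'\}$. From now on, let $H$ be balanced with signs $\varepsilon$, and put $\varepsilon_w=+1$ for $w\notin X$.

**Tastes outside $X$.** Call $r$ *useful* for $v$ if $v\in A_r$ and every other taste in $A_r$ matters to $v$. If $v\in A_r$ and another taste $w\in A_r$ does not matter to $v$, then $f_v(A_r\setminus\{v,w\})\le c_r$. So $r$ can be replaced, at no extra price, by a type whose approval set is a proper subset of $A_r$ containing $v$. Unapproved goods can be discarded. Hence we may assume that each agent $j$ holds only useful goods, say $y_j$ of them.

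Let $w\notin X$. If $w=\tau_j$ or $w$ is forced for $\tau_j$, then $j$'s goods have effect $y_j$ on $w$, and $\tau_j\notin X$. In every other case $w$ does not matter to $\tau_j$, and the effect is zero. The envy constraints of agents with tastes outside $X$ are therefore difference constraints and lower bounds on those agents' numbers $y_j$.

As in Lin et al. [2026], Bellman–Ford finds the least nonnegative solution $y^*$, which is integral, or detects infeasibility. Discarding goods from these agents until $y_j=y_j^*$ satisfies their constraints and creates no envy in other agents. We may thus fix $y_j=y_j^*$ whenever $\tau_j\notin X$.

**A linear program.** Minimize $\sum_{j,r}c_rx_{jr}$ over real amounts $x_{jr}\ge0$ of useful types, subject to these fixed totals and the envy constraints of agents with tastes in $X$. If the program is infeasible, no extension exists. Otherwise take an optimal solution and put
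$$y_j=\sum_r x_{jr},\qquad z_{jw}=\sum_{r:\,w\in A_r}x_{jr}.$$
We round it without increasing its price.

Fix an agent $j$ of taste $v$. Let $I_j=[0,y_j)$ if $\varepsilon_v=+1$, and $I_j=[-y_j,0)$ otherwise. For each $w$ that matters to $v$, take a subinterval $I_{jw}$ of length $z_{jw}$, closed on the left and open on the right. Place it at the left end of $I_j$ if $\varepsilon_w=+1$, and at the right end otherwise. Put $S_j(s)=\{w:s\in I_{jw}\}$. We claim that
$$\int_{I_j}f_v(S_j(s))\,ds\ \le\ \sum_r c_rx_{jr}.\tag{2}$$

Let $N$ be the set of tastes other than $v$ with sign $-1$. By balance and Lemma 5, the function $\tilde f(S)=f_v(S\triangle N)$ is submodular. Put weight $x_{jr}$ on the set $(A_r\setminus\{v\})\triangle N$. The weighted sum of $\tilde f$ is then at most the right side of (2).

Consider all nonnegative weightings $\mu$ of sets with the same total weight and the same weight on each element. Choose one that minimizes $\sum\mu(S)\tilde f(S)$ and, subject to this, maximizes $\sum\mu(S)|S|^2$. Its support is a chain. Otherwise, moving weight from two incomparable sets to their union and intersection would contradict the choice. A weighting supported on a chain is determined by its total and its element weights. The sets $S_j(s)\triangle N$ shrink as $s$ grows and, weighted by length, have the required total and element weights. They therefore give $\mu$, which proves (2). In particular, $f_v(S_j(s))$ is finite for every $s\in I_j$.

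**Rounding.** For $\theta\in[0,1)$, give agent $j$ one good attaining $f_v(S_j(s))$ for each $s\in I_j\cap(\theta+\mathbb Z)$. These goods are useful. If $v\notin X$, she receives exactly $y_j^*$ of them. So agents with tastes outside $X$ have no envy.

If $v\in X$, every taste that matters to $v$ has the sign of $v$. If $v\notin X$, both ends of $I_j$ are integers. In either case, $I_{jw}$ has an integer left end when $\varepsilon_w=+1$ and an integer right end when $\varepsilon_w=-1$. The same holds for $I_j$ with $w=v$. Such an interval of length $z$ contains
$$n_w(z)=\begin{cases}\lceil z-\theta\rceil&\text{if }\varepsilon_w=+1,\\ \lfloor z+\theta\rfloor&\text{if }\varepsilon_w=-1\end{cases}$$
points of $\theta+\mathbb Z$.

An agent $i$ of taste $w\in X$ thus gains $n_w(y_i)$ and values $j$'s added goods at no more than $n_w(z_{jw})$. The map $n_w$ is nondecreasing and commutes with integer shifts. Hence $y_i\ge z_{jw}+\Delta_{ij}$ implies $n_w(y_i)\ge n_w(z_{jw})+\Delta_{ij}$, and every $\theta$ gives an envy-resolving extension.

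By (2), the average price over $\theta$ is at most the optimum of the linear program. The extension changes only at fractional parts of interval endpoints, so we try these values and $\theta=0$. Each $S_j$ has at most $|T|$ constant pieces, so the numbers of goods can be computed in polynomial time. ∎

### 5.3 Consequences for Type Counts

**Corollary 8.** *For binary pools with positive prices and unlimited supply, budgeted EEAG has the following properties.*

1. *It is polynomial-time solvable if any two approval sets are nested or disjoint.*
2. *With two types, it is NP-complete if the tastes $(1,0)$, $(0,1)$ and $(1,1)$ are all admissible, and polynomial-time solvable otherwise.*
3. *Take these three tastes with unit prices. Add one type approved only by the first taste and one approved only by the second. The problem is polynomial-time solvable if the new types have price $1$, and NP-complete if they have price $2$.*

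*Proof.* (1) The types approved by a taste $v$ have nested approval sets. Take types attaining finite values $f_v(S\cup\{w\})$ and $f_v(S\cup\{w'\})$. The one with the smaller approval set is available at $S$, and the other is available at $S\cup\{w,w'\}$. So no square is negative, and $H$ is balanced.

(2) Call the three tastes $w,w',v$, in the order listed. The only square of $f_v$ is hard, so $ww'$ is a negative edge. The taste $v$ matters to both $w$ and $w'$, so $vw$ and $vw'$ are positive edges. This triangle is unbalanced. If one of the tastes is missing, (1) applies.

(3) At price $1$, the functions $f_w$ and $f_{w'}$ are constant. Thus $X=\{w,w'\}$ and $H$ is a single negative edge. At price $2$, the taste $v$ again matters to $w$ and $w'$, and the triangle returns. ∎

In particular, the nested two-type pool that Lin et al. [2026] prove hard under two supply bounds is easy under one budget. Donation has a different threshold.

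**Corollary 9.** *Suppose goods of $k$ types, each good listed in the input, may be taken from their owners at unit price. Suppose their values are binary and additive, and the rest of the allocation is frozen. Deciding whether envy can be removed within a budget is polynomial-time solvable for $k\le2$ and NP-complete for $k=3$.*

*Proof.* A role is a taste together with the removable goods held. Its menu has polynomial size, and an agent who holds none is idle. We apply Corollary 5.

For $k=2$, the vector $b$ demands that at least $a_1\ge0$ goods of type 1, $a_2\ge0$ goods of type 2, and $a_3$ goods in total be removed. Every fitting removal contains a fitting one of size $\max\{a_1+a_2,a_3\}$, and no smaller one fits. So finite prices do not depend on $t$. No taste is costly, and the graph is empty. This also covers $k=1$.

For $k=3$, write tastes as bit strings and set unmentioned coordinates to zero. Every nonzero taste $w$ is profitable by (R2): an agent holding one good approved by $w$, with $t=-1$, has price $1$ at $b_w=-1$ and price $0$ at $b_w=0$.

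Consider an agent of taste $100$ holding one good of each type, with $b_{110}=b_{101}=-1$. Her price is $1$ at $t=-1$ and $2$ at $t=0$. Hence $100$ is costly, and by symmetry so is $010$.

An agent of taste $110$ holding one good of type 1 has a hard square on $t,b_{100}\in\{-1,0\}$. So $110$ is costly by (R3) and has a positive edge to $100$. By symmetry it has one to $010$. Finally, an agent of taste $110$ holding one good of each of the first two types, with $t=-1$, has a hard square on $b_{100},b_{010}\in\{-1,0\}$. This negative edge closes an unbalanced triangle. ∎

## 6 Conclusion

When interventions are chosen from finite individual menus, share one budget, and idle agents are allowed, the complexity of envy repair is decided by the balance of one signed graph. The same criterion separates pseudo-polynomial from strongly NP-complete pools for adding positively priced goods in unlimited supply. For binary pools, the tractable side needs only shortest paths and one linear program.

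Two questions remain. For balanced pools with non-binary values, our algorithm is pseudo-polynomial, and we do not know whether a budget encoded in binary can make some fixed pool weakly NP-hard. It would also be interesting to classify general schemes under several budgets. The two-type theorem of Lin et al. [2026], together with Corollary 8, shows that the boundary there is different.

## References

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.
- M. Bentert, R. Bredereck, E. Deltl, P. Jain, and L. Kellerhals. How to resolve envy by adding goods. *IJCAI*, 2025. arXiv:2508.08682.
- D. Bertsimas, C.-P. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters* 24, 1999.
- N. Boehmer, R. Bredereck, K. Heeger, D. Knop, and J. Luo. Multivariate algorithmics for eliminating envy by donating goods. *Autonomous Agents and Multi-Agent Systems*, 2024. arXiv:2202.01716.
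- R. Bredereck, E. Deltl, T. Inamdar, P. Jain, P. Pandey, and B. Sun. Reaching fairness by reallocating goods. arXiv:2608.30669, 2026.
- A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.
- D. Cohen, M. Cooper, P. Jeavons, and A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence* 170, 2006.
- A. Deligkas, E. Eiben, R. Ganian, T.-L. Goldsmith, and S. D. Ioannidis. The complexity of extending fair allocations of indivisible goods. arXiv:2503.01368, 2025.
- D. Halpern and N. Shah. Fair division with subsidy. *SAGT*, 2019.
- P. Hansen and B. Simeone. Unimodular functions. *Discrete Applied Mathematics* 14, 1986.
- F. Harary. On the notion of balance of a signed graph. *Michigan Mathematical Journal* 2, 1953.
- P. Jeavons and M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence* 79, 1995.
- V. Kolmogorov, A. Krokhin, and M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing* 46, 2017.
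- V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM* 60, 2013.
- C.-C. Lin, G. Fertin, P.-A. Chen, S. Vialette, G. Jean, E. Benoist, and C. Cleveland. Resolving envy by adding goods with bounded supply: A type-count dichotomy and two-agent hardness. arXiv:2608.10326, 2026.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.
- A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B* 80, 2000.
- D. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26, 1978.
- D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM* 67, 2020.
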